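# Adam Needs No Random Scaling on Tame Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) showed that Adam converges at the rate $T^{-2/13}$ in nonsmooth nonconvex optimization if every step is multiplied by a fresh exponential random variable, and asked whether this randomization can be removed. We remove it for tame objectives, meaning locally Lipschitz functions definable in an o-minimal structure. This class contains the training losses of standard neural networks.

We study the original algorithm with a constant learning rate $\gamma$ and a stabilizer $\epsilon>0$. Suppose that the noise is locally bounded and that the objective is coercive or the iterates stay bounded. With $\gamma=1-\beta_1=T^{-2/3}$ and any $\beta_2\ge\beta_1$, we prove the rate $T^{-1/3+o(1)}$. The exponent is the same for all objectives and dimensions, and it is sharp among tunings with $\gamma\le1-\beta_1$. The constant depends on the objective and is not explicit. The result also covers backpropagation and shuffled data, with stationarity measured through the corresponding generalized gradients. For globally Lipschitz, lower bounded tame objectives and finite-variance noise, we obtain $T^{-2/7+o(1)}$ without a boundedness assumption, and we extend this to heavy tails using a growing stabilizer.

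The main tool is a discrete chain rule for tame functions. Along any path of $T$ steps, the total linearization error is at most $T^{o(1)}$ times the total variation of the steps.

## 1 Introduction

Adam (Kingma and Ba, 2015) is usually applied to objectives that are neither convex nor smooth. Its finite-time theory in this setting rests on the online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang and Cutkosky, 2024). Liu (2026) recently used this conversion to analyze Adam with bias correction and without clipping. One artificial ingredient remains: the learning rate is multiplied by an independent $\mathrm{Exp}(1)$ variable at every step. Removing it is the first open problem of that paper.

For arbitrary Lipschitz functions, there is a known obstruction. With exact gradients and a fixed schedule, Adam is deterministic, and deterministic methods are subject to strong lower bounds (Jordan et al., 2023; Kornowski, 2026). Some structure is therefore needed.

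The usual structural model for deep learning is tameness (Davis et al., 2020; Bolte and Pauwels, 2021). It is a qualitative property. It supplies no smoothness constant, and it allows kinks to approach each other faster than any power law. The known guarantees for Adam on this class are accordingly asymptotic. This leads to the following question:

<p align="center"><i>Does tameness alone give Adam a polynomial rate with a deterministic learning rate?</i></p>

### 1.1 Our Contributions

We give a positive answer, with exponents that do not depend on the objective. The constants do depend on it, and the hyperparameters are tuned to the horizon $T$.

- For locally bounded noise, and a coercive objective or bounded iterates, Adam with a constant learning rate converges at the rate $T^{-1/3+o(1)}$ with high probability (Theorem 1). The tuning uses no problem parameter and allows $\beta_1=\beta_2$. Backpropagation and arbitrary within-epoch data orders are covered, in the sense of Definition 2.
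- The exponent $1/3$ is sharp for the average stationarity of the iterates, among constant learning rates $\gamma\le1-\beta_1$ (Proposition 1).
- For globally Lipschitz, lower bounded tame objectives and noise with a finite $p$-th moment, $p\in(1,2]$, we prove the rate $T^{-\frac{2(p-1)}{5p-3}+o(1)}$ without assuming bounded iterates (Theorem 2). The stabilizer is any fixed positive number when $p=2$, and grows with $T$ when $p<2$.
- We prove a discrete chain rule for tame Lipschitz functions (Theorem 3). It holds for arbitrary sequences of points and takes the place of random scaling.

### 1.2 Related Work

**Adam with random scaling.** Ahn and Cutkosky (2024) obtained $T^{-2/7}$ for a clipped variant of Adam. This is the optimal dimension-free rate over Lipschitz objectives with finite-variance noise (Zhang and Cutkosky, 2024). Xie et al. (2026) replaced clipping by extra damping. For $p>4/3$, Liu (2026) treated the original update and Pang (2026) treated a vector form. Pang also obtained the exponent of Theorem 2 for all $p$ by clipping the update. All of these analyses use the randomized conversion. They do not assume tameness, and their constants are explicit.

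**Tame optimization.** Asymptotic convergence is known for the stochastic subgradient method (Davis et al., 2020), for backpropagation (Bolte and Pauwels, 2021), for shuffling (Pauwels, 2021; Josz et al., 2024), and for Adam-type methods (Xiao et al., 2024).

The closest quantitative work we know is by Chzhen and Schechtman (2026); see also Lai and Song (2025). It gives rates for subgradient descent in polynomially bounded o-minimal structures, with exponents that worsen as the stratification of the objective becomes deeper. We know of no earlier rate for Adam or subgradient descent with one exponent for all tame Lipschitz functions.

**Deterministic nonsmooth optimization.** Kong and Lewis (2024) designed a deterministic line-search method whose complexity depends on the nonconvexity of the objective along line segments. Our chain rule also starts from the behavior of a function on lines, but must transfer it to trajectories that bend.

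**Borrowed tools.** We use the quasi-convex decomposition of Kurdyka and Parusiński (2006). Our energy is a discrete version of the Lyapunov function of Barakat and Bianchi (2021). Lemma 5 is a quantitative Sard theorem in the spirit of Yomdin (1983), and we apply it through the desingularization idea of Kurdyka (1998).

## 2 Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $B(x,\delta)$ is a closed ball. Products, quotients, absolute values and square roots of vectors act coordinatewise. Constants $c,C>0$, and those hidden in $\lesssim$, may depend on the problem but never on $T$. We write $\Lambda$ for any quantity of the form
$$Ce^{C\sqrt{\log T}}=T^{o(1)}.$$
Its value may change from line to line.

**Objective.** We minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The case $n=1$ is the usual stochastic model, and includes with-replacement sampling from a finite sum. The case $n>1$ models passes through the data without replacement.

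We fix an o-minimal expansion of the real field, and "definable" refers to it (van den Dries and Miller, 1996). Semialgebraic functions are always definable, and there are structures that also contain $\exp$, $\log$ and $\operatorname{erf}$.

**Definition 1** (Bolte and Pauwels, 2021). Let $f$ be locally Lipschitz. Let $D:\mathbb R^d\rightrightarrows\mathbb R^d$ be locally bounded, with closed graph and nonempty convex values. We call $D$ a *conservative field* for $f$ if every absolutely continuous curve $z$ satisfies, for almost every $r$,
$$(f\circ z)'(r)=\langle h,z'(r)\rangle\quad\text{for all }h\in D(z(r)).\tag{1}$$

The Clarke subdifferential of a definable locally Lipschitz function is a definable conservative field. The output of backpropagation through definable locally Lipschitz layers also lies in such a field. Requiring convex values loses nothing, since one can take convex hulls.

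**Assumptions.** The first two assumptions hold throughout. Theorem 1 uses the third, and Theorem 2 uses the fourth.

**Assumption 1** (Tameness). Each $f_i$ is locally Lipschitz and definable, with a definable conservative field $D_i$.

**Assumption 2** (Oracle). The indices $i_{kn+1},\dots,i_{kn+n}$ form a permutation of $\{1,\dots,n\}$ for every $k\ge0$. The oracle returns
$$g_t=h_t+\xi_t,\qquad h_t\in D_{i_t}(x_t),\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1}]=0.$$
Here $(\mathcal F_t)$ is a filtration, $\xi_t$ is $\mathcal F_t$-measurable, and $x_t,i_t,h_t$ are $\mathcal F_{t-1}$-measurable.

**Assumption 3** (Locally bounded noise). There is a locally bounded function $\sigma$ such that $\|\xi_t\|\le\sigma(x_t)$.

**Assumption 4** (Global bounds and heavy tails). We have $n=1$, $\inf F>-\infty$, and $D_1$ is bounded on $\mathbb R^d$. For some $p\in(1,2]$ and $\sigma<\infty$, $\mathbb E[\|\xi_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p$.

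Assumption 3 is automatic for minibatches from a finite data set. For a definable objective, the assumptions of Liu (2026) imply Assumptions 1, 2 and 4.

**Metric.** We use two measures of stationarity.

**Definition 2.** Let $D^\delta(x)=\frac1n\sum_i\operatorname{conv}D_i(B(x,\delta))$, and set
$$\mathcal G(x)=\inf\{\eta>0:\operatorname{dist}(0,D^\eta(x))\le\eta\}.$$

If $n=1$ and $D_1$ is the Clarke subdifferential, then $\mathcal G(x)<\eta$ implies that $x$ is an $(\eta,\eta)$-Goldstein stationary point. For other fields, or for $n>1$, the notion can be weaker. The function $\mathcal G$ vanishes exactly where $0\in\frac1n\sum_iD_i(x)$, which is the criticality condition in the asymptotic theory of backpropagation and shuffling.

**Definition 3** (after Ahn and Cutkosky, 2024). For $n=1$ and $\lambda>0$, set
$$\mathcal S_\lambda(x)=\inf\big\{\|\mathbb Eh\|_1+\lambda\mathbb E\|y-x\|^2\big\},$$
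where the infimum is over random pairs $(y,h)$ with $\mathbb Ey=x$ and $h\in D_1(y)$.

We evaluate $\mathcal S_\lambda$ at the moving average
$$\bar x_t=\sum_{k=1}^tw_{t,k}x_k,\qquad w_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t}.$$
Our proofs use only the pairs $(x_k,h_k)$. Hence, when $h_k=\nabla F(x_k)$, the bounds also hold for the measure $\|\nabla F(\bar x_t)\|_1^{[\lambda]}$ used by Liu (2026).

**Three facts.** The first two facts are standard (van den Dries and Miller, 1996).

**Fact 1** (Uniform finiteness and monotonicity). The members of a definable family of subsets of $\mathbb R$ have uniformly boundedly many boundary points. In a definable family of functions of one variable, each domain splits into uniformly boundedly many points and open intervals, and the function is $C^1$ and monotone on each interval.

**Fact 2** (Definable choice). A definable family of nonempty sets has a definable selection.

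**Fact 3** (Kurdyka and Parusiński, 2006). For a definable family of subsets of $\mathbb R^d$, there are $N_0$ and $M$ such that every member is a union of at most $N_0$ pieces with the following property. Any two points $y,z$ of a piece are joined within that piece by a piecewise smooth curve of length at most $M\|y-z\|$.

## 3 Adam and Its Convergence Rates

> **Algorithm 1** (Adam). Input: $x_1\in\mathbb R^d$, $\beta_1,\beta_2\in[0,1)$, $\gamma>0$, $\epsilon>0$. Set $m_0=v_0=0$. For $t=1,\dots,T$:
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \hat m_t=m_t/(1-\beta_1^t),$$
> $$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=v_t/(1-\beta_2^t),$$
> $$x_{t+1}=x_t-\gamma\,\hat m_t/(\epsilon+\sqrt{\hat v_t}).$$

### 3.1 Convergence Rate with Bounded Iterates

**Theorem 1.** Let Assumptions 1–3 hold. Fix $\epsilon,\lambda>0$, a point $x_1$, and a closed ball $X$ containing it. Run Adam with
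$$\gamma=1-\beta_1=T^{-2/3},\qquad \beta_2\in[\beta_1,1).$$
There are constants $C,T_0$, independent of $\beta_2$ and of the data order, such that the following holds for every $T\ge T_0$ with probability at least $1-1/T$. If $x_1,\dots,x_T\in X$, then
$$\frac1T\sum_{t=1}^T\mathcal G(x_t)\le\frac{Ce^{C\sqrt{\log T}}}{T^{1/3}},$$
and for $n=1$ the same bound holds for $\frac1T\sum_t\mathcal S_\lambda(\bar x_t)$.

If $F$ is coercive, then $X$ can be chosen, independently of $T$, so that $x_1,\dots,x_T\in X$ on this event.

For example, take the cross-entropy loss of a network built from linear maps, ReLU, GELU, max pooling, softmax and stabilized layer normalization, and add an $\ell_2$ penalty. This objective is tame and coercive, so the theorem applies.

The rate is faster than the minimax rate $T^{-2/7}$ for $\mathcal S_\lambda$ over all Lipschitz objectives. There is no conflict, because our constant depends on the geometry of the objective. The next result shows that the exponent cannot be raised.

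**Proposition 1.** There is a coercive, convex, semialgebraic instance with $d=n=1$ and bounded noise such that the following holds for all large $T$. For every $\epsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $0<\gamma\le1-\beta_1$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(x_t)\ge cT^{-1/3},$$
where $c>0$ is an absolute constant.

*Proof.* See Appendix C. ∎

### 3.2 Convergence Rate without Bounded Iterates

**Theorem 2.** Let Assumptions 1, 2 and 4 hold. Fix $x_1$ and $\epsilon_0,\lambda>0$. For $T\ge2$, put $\eta=T^{-\frac{2(p-1)}{5p-3}}$ and $b=\eta^{\frac p{p-1}}$. Run Adam with
$$\beta_1=\beta_2=1-b,\qquad \epsilon=\epsilon_0b^{\frac12-\frac1p},\qquad \gamma=\epsilon b/\sqrt\eta.$$
Then, for a constant $C$ independent of $T$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal S_\lambda(\bar x_t)\le Ce^{C\sqrt{\log T}}\;T^{-\frac{2(p-1)}{5p-3}}.$$

For $p=2$, the stabilizer is the arbitrary constant $\epsilon_0$ and the rate is $T^{-2/7+o(1)}$. Both theorems are proved in Section 5.

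## 4 Replacing Random Scaling by a Discrete Chain Rule

In this section, $f$ is definable and locally Lipschitz, with a definable conservative field $D$. The set $X\subseteq\mathbb R^d$ is convex and definable, and $\|h\|\le G$ for all $h\in D(X)$, where $G>0$. By (1), $f$ is $G$-Lipschitz on $X$.

Given $x_0,\dots,x_T\in X$, let $s_t=x_t-x_{t-1}$ and $s_0=s_{T+1}=0$. Define
$$e_t=\max\big\{\langle h-h',s_t\rangle:\ h,h'\in D([x_{t-1},x_t])\big\}.$$
Integrating (1) along the segment gives
$$|f(x_t)-f(x_{t-1})-\langle h,s_t\rangle|\le e_t\quad\text{for all }h\in D([x_{t-1},x_t]).\tag{2}$$

**Theorem 3** (Discrete chain rule). There is $C=C(f,D,X)$ such that, for all $T\ge2$ and all $x_0,\dots,x_T\in X$,
$$\sum_{t=1}^Te_t\le Ce^{C\sqrt{\log T}}\sum_{t=0}^T\|s_{t+1}-s_t\|.$$

For a differentiable convex $f$ with $D=\{\nabla f\}$, we have $e_t=\langle\nabla f(x_t)-\nabla f(x_{t-1}),s_t\rangle$. Summation by parts then gives the bound with factor $G$. Theorem 3 says that tame functions behave almost as well. The bound suits Adam because momentum makes consecutive steps nearly equal.

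### 4.1 Nearly Straight Paths

For a unit vector $u$ and $\theta>0$, let $P=I-uu^\top$ and define the convex cone
$$K(u,\theta)=\{s:\|Ps\|\le\theta\langle s,u\rangle\}.$$
For a polygonal path $\Gamma\subseteq X$, let
$$I(\Gamma,u)=\{\langle h,u\rangle:h\in D(\Gamma)\}.$$
This is a compact interval, since $\Gamma$ is compact and connected and $D$ is upper semicontinuous with compact convex values. We write $|I(\Gamma,u)|$ for its length.

**Lemma 1.** There are constants $N\ge2$ and $C_0$, independent of $u$ and $\theta$, with the following property. Let $\Gamma\subseteq X$ be a polygonal path with nonzero steps in $K(u,\theta)$. Cut it into consecutive arcs $\Gamma_1,\dots,\Gamma_k$, each consisting of at least one step. Then
$$\sum_{j=1}^k|I(\Gamma_j,u)|\le N|I(\Gamma,u)|+C_0\theta k.$$

*Proof.* For $a\in\mathbb R$, let
$$A_a=\{z\in X:\langle h,u\rangle=a\text{ for some }h\in D(z)\}.$$
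Let $H=uu^\top+\theta^{-1}P$. The sets $HA_a$ form a definable family with parameters $(u,\theta,a)$. Take $N_0$ and $M$ from Fact 3, and pull the pieces back to $A_a$. Put $C_0=(4M+6)G$.

We will show that, for every $a$,
$$\text{at most }N\text{ arcs meet both }A_a\text{ and }A_{a+C_0\theta}.\tag{3}$$
This suffices. The arc $\Gamma_j$ meets both sets for a set of values $a$ of measure $(|I(\Gamma_j,u)|-C_0\theta)_+$, and these values lie in $I(\Gamma,u)$. Integrating (3) over $a$ gives the lemma.

*Step 1: slopes between points of one piece.* Parametrize $\Gamma$ as $z(r)$, where $r=\langle z(r),u\rangle$. The cone condition gives
$$\|P(z(r)-z(r'))\|\le\theta|r-r'|.\tag{4}$$
Suppose that $z(r)$ and $z(r')$ lie in the same piece of $A_a$. By (4) and Fact 3, they are joined by a curve $y$ in $A_a$ with $\int\|Hy'\|\le2M|r-r'|$. In particular, $\int\|Py'\|\le2M\theta|r-r'|$.

At each point of this curve there is $h\in D(y)$ with $\langle h,u\rangle=a$. By (1), the derivative of $f(y)-a\langle y,u\rangle$ is $\langle h,Py'\rangle$ almost everywhere. Therefore
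$$|f(z(r))-f(z(r'))-a(r-r')|\le2MG\theta|r-r'|.\tag{5}$$
The same holds with $a+C_0\theta$ in place of $a$.

*Step 2: two graphs that move apart.* In each arc counted in (3), choose $z(r_j^-)\in A_a$ and $z(r_j^+)\in A_{a+C_0\theta}$. Sort these arcs into at most $N_0^2$ classes according to the pieces containing the two points. Consider one nonempty class, with $k'$ arcs, and set
$$\tilde f(z)=f(z)-(a+C_0\theta/2)\langle z,u\rangle.$$

Interpolate the values $\tilde f(z(r_j^-))$ linearly. By (5), all slopes are at most $-3G\theta$. Extend the interpolant to a function $\phi^-$ on $\mathbb R$ with the same property. In the same way, the values $\tilde f(z(r_j^+))$ lie on the graph of a function $\phi^+$ whose slopes are all at least $3G\theta$.

Choose a parameter $r_0$ of the path that has at least $\lfloor k'/2\rfloor-1$ arcs of the class strictly on each side. Choose a number $\phi_0$ between $\phi^-(r_0)$ and $\phi^+(r_0)$. Suppose first that $\phi^-(r_0)\le\phi^+(r_0)$. Then every arc of the class strictly to the right of $r_0$ satisfies
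$$\tilde f(z(r_j^-))\le\phi_0-3G\theta|r_j^--r_0|,\qquad \tilde f(z(r_j^+))\ge\phi_0+3G\theta|r_j^+-r_0|.\tag{6}$$
In the opposite case, (6) holds on the left of $r_0$ with $r_j^-$ and $r_j^+$ exchanged. The rest of the argument is the same in both cases.

*Step 3: transfer to a line.* Consider the chord from $z(r_0)$ to the endpoint of $\Gamma$ on the chosen side. It lies in $X$. Let $\ell(r)$ be its point with $\langle\ell(r),u\rangle=r$. By (4), $\|\ell(r)-z(r)\|\le2\theta|r-r_0|$, so
$$|\tilde f(\ell(r))-\tilde f(z(r))|\le2G\theta|r-r_0|.$$
Together with (6), this shows that $\tilde f\circ\ell-\phi_0$ takes both strict signs on the parameter interval of each of these arcs. Each such interval thus contains a boundary point of $\{r:\tilde f(\ell(r))>\phi_0\}$.

The subsets of line segments on which $f$ exceeds an affine function form a definable family. By Fact 1, they have at most $N_1$ boundary points, for some $N_1$ depending only on $f$. A parameter belongs to at most two arcs, so $\lfloor k'/2\rfloor-1\le2N_1$. This proves (3) with $N=N_0^2(4N_1+3)$. ∎

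### 4.2 Paths That Turn

We now apply Lemma 1 at several angular scales. Each scale costs a factor $N$, so we use few scales and space them widely.

**Lemma 2.** Consider a path in $X$ with at most $T$ steps, all nonzero. Let $u_t=s_t/\|s_t\|$, and let $\Theta=\sum_t\|u_{t+1}-u_t\|$, summed over consecutive steps. Then
$$\sum_te_t/\|s_t\|\le\Lambda(1+\Theta).$$

*Proof.* Let $R=\lceil e^{\sqrt{\log T}}\rceil\ge2$ and $J=\lceil\sqrt{\log T}\rceil$, so that $R^J\ge T$. Put $\alpha_t=\sum_{k<t}\|u_{k+1}-u_k\|$.

For $1\le j\le J$, group the steps by the value of $\lfloor R^j\alpha_t\rfloor$. This cuts the path into at most $1+R^j\Theta$ arcs of *level $j$*, and each level refines the previous one. Let $u_W$ be the direction of the first step of an arc $W$, and define
$$S_j=\sum_{W\text{ of level }j}|I(W,u_W)|.$$
Then $S_1\le2G(1+R\Theta)$.

In an arc $W$ of level $j$, every direction is within $R^{-j}\le1/2$ of $u_W$. Its steps therefore lie in $K(u_W,2R^{-j})$. For a subarc $W'$, we also have
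$$|I(W',u_{W'})|\le|I(W',u_W)|+2GR^{-j}.$$
Apply Lemma 1 to each $W$, cut into its arcs of level $j+1$. With $C_1=2C_0+2G$, we obtain
$$S_{j+1}\le NS_j+C_1R^{-j}(1+R^{j+1}\Theta)\le NS_j+C_1R(1+\Theta).$$
Hence $S_J\lesssim N^JR(1+\Theta)$.

Finally, cut each arc of level $J$ into single steps. The same argument gives
$$\sum_te_t/\|s_t\|\le NS_J+C_1R^{-J}T\lesssim N^JR(1+\Theta).$$
Since $N^JR\le\Lambda$, the lemma follows. ∎

*Proof of Theorem 3.* Let $V=\sum_{t=0}^T\|s_{t+1}-s_t\|$. For $\rho>0$, split $\{t:\|s_t\|>\rho\}$ into maximal runs of consecutive indices. Apply Lemma 2 to each run, sum over the runs, and integrate over $\rho$.

The left side becomes $\sum_te_t$. The number of runs integrates to $\sum_t(\|s_t\|-\|s_{t-1}\|)_+\le V$. The total turning integrates to
$$\sum_t\min\{\|s_t\|,\|s_{t+1}\|\}\,\|u_{t+1}-u_t\|,$$
where terms involving a zero step are omitted. This is also at most $V$, because
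$$\|s_{t+1}-s_t\|^2=(\|s_{t+1}\|-\|s_t\|)^2+\|s_t\|\|s_{t+1}\|\|u_{t+1}-u_t\|^2.$$
Thus $\sum_te_t\le2\Lambda V$. ∎

## 5 Theoretical Analysis

Throughout this section, $\beta_2\ge\beta_1$.

### 5.1 Auxiliary Sequences

Put $b=1-\beta_1$, $\tau_t=\sum_{k=0}^{t-1}\beta_1^k$ and $b_t=1/\tau_t$. Since $b_t-b=\beta_1^t/\tau_t$, we have
$$b\le b_t\le b+1/t.\tag{7}$$
Define
$$\nu=\frac\gamma\epsilon,\qquad a_t=1+\frac{\sqrt{\hat v_t}}\epsilon,\qquad \psi_t=\frac{\hat m_t}{a_t},\qquad \Phi_t=\langle\hat m_t,\psi_t\rangle\ge\|\psi_t\|^2.$$
We set $\hat m_0=\hat v_0=0$ and $x_0=x_1$. Then $x_t-x_{t-1}=-\nu\psi_{t-1}$ for all $t\ge1$. Our energy is
$$E_t=F(x_t)+\nu Q_t,\qquad Q_t=\tfrac12\big(\tau_t+\tfrac12\big)\Phi_t.$$

**Lemma 3.** Let $z_t=\min\{1,\sqrt{b_t}|g_t|/\epsilon\}$, coordinatewise. For $t\ge1$,
$$\langle g_t,\psi_t\rangle\ge Q_t-Q_{t-1}+\Phi_t/4,\tag{8}$$
$$|\psi_t-\psi_{t-1}|\le(b_t+z_t)|\psi_{t-1}|+b_t|g_t|/a_t.\tag{9}$$

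*Proof.* We work in one coordinate. Bias correction gives $\hat m_t=(1-b_t)\hat m_{t-1}+b_tg_t$. The sequence $\hat v_t$ satisfies the analogous recursion with $g_t^2$ and a weight that is at most $b_t$, since $\beta_2\ge\beta_1$. Hence
$$\sqrt{1-b_t}\,a_{t-1}\le a_t\le a_{t-1}+\sqrt{b_t}|g_t|/\epsilon.\tag{10}$$

Use $g_t=\tau_t\hat m_t-(\tau_t-1)\hat m_{t-1}$, the AM–GM inequality, and (10):
$$g_t\psi_t\ge\frac{\tau_t+1}2\frac{\hat m_t^2}{a_t}-\frac{\tau_t-1}2\frac{\hat m_{t-1}^2}{a_t}\ge\frac{\tau_t+1}2\frac{\hat m_t^2}{a_t}-\frac{\sqrt{\tau_t(\tau_t-1)}}2\frac{\hat m_{t-1}^2}{a_{t-1}}.$$
Since $\sqrt{\tau_t(\tau_t-1)}\le\tau_t-\frac12\le\tau_{t-1}+\frac12$, summing over coordinates gives (8).

Next, $\psi_t=c_t\psi_{t-1}+b_tg_t/a_t$ with $c_t=(1-b_t)a_{t-1}/a_t$. By (10) and $a_t\ge1$, we have $0\le1-c_t\le b_t+z_t$. This gives (9). ∎

### 5.2 Three Intermediate Lemmas

The first lemma is a pathwise descent inequality.

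**Lemma 4.** Let $X$ be a convex definable set on which all $D_i$ are bounded. If $0\le s<t\le T$ and $x_s,\dots,x_t\in X$, then
$$\frac{E_t-E_s}\nu+\frac14\sum_k\Phi_k\le\Lambda\Big(\|\psi_s\|+\sum_k(1+\|g_k\|)\|\psi_k-\psi_{k-1}\|\Big)+\sum_k\langle\xi_k,\psi_{k-1}\rangle,$$
where all sums run over $s<k\le t$.

*Proof.* Let $U=\nu(\|\psi_s\|+\sum_k\|\psi_k-\psi_{k-1}\|)$. Each step $s_k=-\nu\psi_{k-1}$ has norm at most $U$. Let $e_k^i$ be the error of Section 4 for $(f_i,D_i)$. Theorem 3 gives $\sum_ke_k^i\le\Lambda U$.

Write $\delta_k^i=f_i(x_k)-f_i(x_{k-1})$. Apply (2) to two consecutive steps with the same $h\in D_i(x_k)$:
$$|\delta_{k+1}^i-\delta_k^i|\le e_k^i+e_{k+1}^i+C\|s_{k+1}-s_k\|.$$
So each sequence $(\delta_k^i)_k$ has total variation at most $\Lambda U$.

In a complete epoch, component $i$ is used exactly once. The value of $\delta_k^i$ at that time differs from its epoch average by at most its variation within the epoch. Fewer than $2n$ indices lie outside complete epochs, and each contributes $O(U)$. Summing over components and epochs gives
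$$\Big|F(x_t)-F(x_s)-\sum_k\delta_k^{i_k}\Big|\le\Lambda U.$$
Another use of (2) yields
$$F(x_t)-F(x_s)\le-\nu\sum_k\langle h_k,\psi_{k-1}\rangle+\Lambda U.$$
To finish, substitute
$$-\langle h_k,\psi_{k-1}\rangle=-\langle g_k,\psi_k\rangle+\langle g_k,\psi_k-\psi_{k-1}\rangle+\langle\xi_k,\psi_{k-1}\rangle$$
and apply (8). ∎

The second lemma says that nearly stationary points occupy few function values.

**Lemma 5.** Let $X$ be a closed ball. There is $C$ such that, for every $\eta>0$, the set $F(\{x\in X:\mathcal G(x)<\eta\})$ is covered by at most $C$ intervals of length at most $C\eta$.

*Proof.* See Appendix A. ∎

The third lemma relates the momentum to Definition 3.

**Lemma 6.** Let $n=1$ and $\bar\xi_t=\sum_kw_{t,k}\xi_k$. Then
$$\sum_{t=1}^T\mathcal S_\lambda(\bar x_t)\le\sum_{t=1}^T\Big(\|\hat m_t\|_1+\|\bar\xi_t\|_1+\lambda(2+\log T)\frac{\nu^2}{b^2}\|\psi_t\|^2\Big).$$

*Proof.* See Appendix B. ∎

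### 5.3 Proof of Theorem 1

Here $b=T^{-2/3}$ and $\nu=b/\epsilon$. While the iterates remain in $X$, the vectors $h_k,\xi_k,g_k,\hat m_k,\psi_k$ all have norm at most a constant $G$.

*Step 1: the good event.* Let $\tilde\xi_k=\xi_k\mathbf 1\{x_1,\dots,x_k\in X\}$. These are bounded martingale differences. With probability at least $1-1/T$, the following hold for all $0\le s<t\le T$:
$$\sum_{k=s+1}^t\langle\tilde\xi_k,\psi_{k-1}\rangle\le\frac1{16}\sum_{k=s+1}^t\|\psi_{k-1}\|^2+C\log T,\tag{11}$$
$$\Big\|\sum_{k=s+1}^t\tilde\xi_k\Big\|\le C\sqrt{(t-s)\log T},\qquad \Big\|\sum_{k=1}^tw_{t,k}\tilde\xi_k\Big\|\le C\sqrt{b_t\log T}.\tag{12}$$
For (11), Hoeffding's lemma shows that
$$\exp\Big(\mu\sum_k\langle\tilde\xi_k,\psi_{k-1}\rangle-\tfrac12\mu^2G^2\sum_k\|\psi_{k-1}\|^2\Big)$$
is a supermartingale. Take $\mu=1/(8G^2)$, and use Markov's inequality and a union bound. For (12), use Azuma's inequality in each coordinate, together with $\sum_kw_{t,k}^2\le b_t$. We work on this event from now on.

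*Step 2: descent and boundedness.* Suppose $x_1,\dots,x_t\in X$. By (9),
$$\|\psi_k-\psi_{k-1}\|\lesssim b_k+\sqrt{b_k}\|\psi_{k-1}\|.$$
Insert this and (11) into Lemma 4. Then use (7) and the bounds
$$\Lambda\sqrt{b_k}\|\psi_{k-1}\|\le\tfrac1{16}\|\psi_{k-1}\|^2+4\Lambda^2b_k,\qquad \sum_{k=s+1}^t\|\psi_{k-1}\|^2\le G^2+\sum_{k=s+1}^t\Phi_k.$$
We obtain
$$E_t-E_s+\frac\nu8\sum_{k=s+1}^t\Phi_k\le\nu\Lambda\big(1+b(t-s)\big).\tag{13}$$

With $s=0$, this gives $F(x_t)\le F(x_1)+\Lambda T^{-1/3}\le F(x_1)+1$ for large $T$. If $F$ is coercive, choose $X$ to contain the unit neighborhood of $\{F\le F(x_1)+1\}$. Since $\nu G\le1$ for large $T$, induction shows that all iterates stay in $X$. In what follows, $x_1,\dots,x_T\in X$.

*Step 3: small momentum implies stationarity.* Let $L=\lceil1/b\rceil$, $t_j=3Lj$ and $J=\lfloor T/(3L)\rfloor$. For $0\le j<J$, define
$$\mu_j^2=\frac1{3L}\sum_{k=t_j+1}^{t_{j+1}}\|\hat m_k\|^2.$$
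Since $\Phi_k\ge\|\hat m_k\|^2/(1+G/\epsilon)$, inequality (13) gives
$$E_{t_{j+1}}\le E_{t_j}-c\mu_j^2+\rho^2\tag{14}$$
for some $\rho=\Lambda\sqrt b$. We may assume $\rho\ge\sqrt{b\log T}$. Put $\eta_j=\max\{\mu_j,\rho\}$. We claim that
$$\mathcal G(x_k)\lesssim\eta_j\qquad(t_j\le k\le t_{j+1}).\tag{15}$$

These iterates form a set of diameter $O(\eta_j)$, by Cauchy–Schwarz and $\nu L\lesssim1$. Choose $s$ in the first third and $t$ in the last third of $(t_j,t_{j+1}]$ with $\|\hat m_s\|,\|\hat m_t\|\le\sqrt3\mu_j$. The momentum recursion gives
$$b\sum_{k=s+1}^tg_k=m_t-m_s+b\sum_{k=s}^{t-1}m_k.$$
We have $\|m_k\|\le\|\hat m_k\|$ and $b(t-s)\ge1$. So the average of $g_k$ over $(s,t]$ has norm $O(\mu_j)$. By (12), the average of $h_k$ has norm $O(\eta_j)$.

For large $T$, discarding incomplete epochs changes this average by $O(b)$. The remaining average gives equal weight to all components. It therefore belongs to $D^{C\eta_j}(x_k)$ for every $t_j\le k\le t_{j+1}$, which proves (15).

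We also need
$$0\le E_{t_j}-F(x_{t_j})\lesssim\eta_j.\tag{16}$$
For $j=0$ the difference is zero. For $j\ge1$ it is $O(\|\hat m_{t_j}\|^2)$, since $\tau_{t_j}\le1/b$. In this case (7) gives $\|\hat m_k-\hat m_{k-1}\|\lesssim b$ throughout the block. With $s$ as above,
$$\|\hat m_{t_j}\|^2\lesssim\|\hat m_s\|^2+b\sum_{k=t_j+1}^s(\|\hat m_k\|+b)\lesssim\eta_j.$$

*Step 4: reweighting the energy.* For a large constant $C_2$, let $Z(\eta)\subseteq\mathbb R$ be the $C_2\eta$-neighborhood of $F(\{x\in X:\mathcal G(x)<C_2\eta\})$. These sets increase with $\eta$. By Lemma 5, their Lebesgue measure satisfies $|Z(\eta)|\lesssim\eta$. By (15), (16) and $\mu_j\le G$,
$$[E_{t_j}-c\mu_j^2,\ E_{t_j}]\subseteq Z(\eta_j).\tag{17}$$

Let $l_*=O(\log T)$ be the least nonnegative integer with $2^{l_*}\rho\ge G$, and define
$$\Psi(e)=\sum_{l=0}^{l_*}\frac{|Z(2^l\rho)\cap(-\infty,e]|}{2^l\rho}.$$
This function is nondecreasing and $(2/\rho)$-Lipschitz, and $0\le\Psi\lesssim\log T$.

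For each $j$, choose $l\le l_*$ with $\eta_j\le2^l\rho<2\eta_j$. Then (14) and (17) imply
$$\Psi(E_{t_{j+1}})\le\Psi(E_{t_j}-c\mu_j^2)+2\rho\le\Psi(E_{t_j})-\frac{c\mu_j^2}{2\eta_j}+2\rho.$$
Since $\mu_j^2/\eta_j\ge\eta_j-\rho$, summing over $j$ gives
$$\frac1J\sum_{j<J}\eta_j\lesssim\frac{\log T}J+\rho\le\Lambda T^{-1/3}.$$

The last incomplete block contributes $O(L/T)=O(T^{-1/3})$ to an average of bounded terms. Thus (15) proves the bound on $\mathcal G$.

The same estimate gives $\frac1T\sum_t\|\hat m_t\|\le\Lambda T^{-1/3}$. For $n=1$, the bound on $\mathcal S_\lambda$ now follows from Lemma 6, using $\|\psi_t\|^2\le G\|\hat m_t\|$, (7) and (12). ∎

### 5.4 Proof of Theorem 2

Let $q=p/(p-1)$. The tuning gives
$$b^{1/q}=\eta,\qquad \nu T=\eta^{-2},\qquad \nu^2/b^2=\eta^{-1},\qquad b\ge1/T.$$
Since $\beta_1=\beta_2$, we have $|\hat m_t|\le\sqrt{\hat v_t}$. Hence $|\psi_t|\le\epsilon$, and all expectations below are finite.

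We also have $a_t\ge1+\sqrt{b_t}|g_t|/\epsilon$. So (9) implies
$$|\psi_t-\psi_{t-1}|\le b_t|\psi_{t-1}|+z_t\big(|\psi_{t-1}|+\epsilon\sqrt{b_t}\big),\qquad \|z_t\|_\infty\le\big(\sqrt{b_t}\|g_t\|/\epsilon\big)^{p-1}.$$
Put $r_t=\eta\sqrt{b_t/b}$. By the choice of $\epsilon$, each of $b_t$, $\epsilon\sqrt{b_t}$ and $(\sqrt{b_t}/\epsilon)^{p-1}$ is $O(r_t)$. The conditional $p$-th moment of $g_t$ is bounded, so
$$\mathbb E\big[(1+\|g_t\|)\|\psi_t-\psi_{t-1}\|\,\big|\,\mathcal F_{t-1}\big]\lesssim r_t\|\psi_{t-1}\|+r_t^2.$$

Apply Lemma 4 with $X=\mathbb R^d$, $s=0$ and $t=T$, and take expectations. The martingale term vanishes. Absorb the terms $\Lambda r_t\|\psi_{t-1}\|$ using AM–GM and $\|\psi_t\|^2\le\Phi_t$. With (7), this gives
$$\frac1T\sum_t\mathbb E\Phi_t\le\frac{8(F(x_1)-\inf F)}{\nu T}+\frac\Lambda T\sum_tr_t^2\le\Lambda\eta^2.\tag{18}$$

Next, $\sum_kw_{t,k}^{p/2}\lesssim b^{p/2-1}$. For $t\le1/b$ this follows from concavity. For $t>1/b$ it follows from $b_t\le2b$ and a geometric sum. Using $\|\cdot\|_2\le\|\cdot\|_p$ and Jensen's inequality, each coordinate satisfies
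$$\mathbb E\sqrt{\hat v_t}\le\Big(\sum_kw_{t,k}^{p/2}\,\mathbb E|g_k|^p\Big)^{1/p}\lesssim b^{\frac12-\frac1p}\lesssim\epsilon.$$
Thus $\mathbb E\|a_t\|_1\lesssim1$, and Cauchy–Schwarz gives $\mathbb E\|\hat m_t\|_1\lesssim\sqrt{\mathbb E\Phi_t}$.

Finally, real martingale differences $Y_k$ satisfy $\mathbb E|\sum Y_k|^p\le2\sum\mathbb E|Y_k|^p$ (von Bahr and Esseen, 1965). Hence
$$\mathbb E\|\bar\xi_t\|_1\lesssim\Big(\sum_kw_{t,k}^p\Big)^{1/p}\le b_t^{1/q}.$$
By (7), (18) and Jensen's inequality, each of the three terms in Lemma 6 has expected average at most $\Lambda\eta$. ∎

## 6 Conclusion

On tame objectives, momentum close to one makes random scaling unnecessary. Under the assumptions of Theorems 1 and 2, the original Adam algorithm converges with a constant learning rate, and the exponent does not depend on the singularities of the objective.

Several limitations remain. The constants come from o-minimal finiteness theorems and may grow very quickly with the dimension. The tuning needs the horizon and takes $\beta_1\to1$. For $p<2$, it also needs a growing stabilizer. Finally, we do not know whether the factor $e^{C\sqrt{\log T}}$ in Theorem 3 can be replaced by a constant.

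## Appendix A. Proof of Lemma 5

The case $\eta>1$ is immediate because $F(X)$ is bounded. Let $\eta\le1$. The fields $D_i$ are bounded on the unit neighborhood of $X$.

Let $r$ be a value in the set under consideration. By Carathéodory's theorem, there are a point $x\in X$ with $F(x)=r$, points $y_{ik}\in B(x,\eta)$, vectors $h_{ik}\in D_i(y_{ik})$, and weights $\pi_{ik}\ge0$, for $0\le k\le d$, such that
$$\sum_k\pi_{ik}=1\ \text{ for each }i,\qquad \Big\|\frac1n\sum_{i,k}\pi_{ik}h_{ik}\Big\|\le\eta.$$
By Fact 2, we may choose all of these as definable functions of $(\eta,r)$. Put
$$o_{ik}=y_{ik}-x,\qquad \zeta_{ik}=f_i(y_{ik})-f_i(x).$$
Both are $O(\eta)$.

Fix $\eta$. By Fact 1, the set of values $r$ splits into points and open intervals, whose number is bounded independently of $\eta$. On each interval, every $\zeta_{ik}$ and every coordinate of $x$ and $o_{ik}$ is $C^1$ and monotone.

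Differentiate $F(x(r))=r$. Write $f_i(x)=f_i(y_{ik})-\zeta_{ik}$, apply (1) to $y_{ik}$, and average the resulting derivatives with weights $\pi_{ik}$. For almost every $r$,
$$1=\frac1n\sum_{i,k}\pi_{ik}\big(\langle h_{ik},x'+o_{ik}'\rangle-\zeta_{ik}'\big)\le\eta\|x'\|+C\sum_{i,k}\big(\|o_{ik}'\|+|\zeta_{ik}'|\big).$$
Integrate over one interval. By monotonicity, $\int\|x'\|\lesssim1$ and $\int(\|o_{ik}'\|+|\zeta_{ik}'|)\lesssim\eta$. So the interval has length $O(\eta)$. ∎

## Appendix B. Proof of Lemma 6

In Definition 3, let $(y,h)=(x_k,h_k)$ with probability $w_{t,k}$. Then $\mathbb Ey=\bar x_t$ and $\mathbb Eh=\hat m_t-\bar\xi_t$. By Cauchy–Schwarz,
$$\mathbb E\|y-\bar x_t\|^2\le\sum_kw_{t,k}\|x_t-x_k\|^2\le\nu^2\sum_kw_{t,k}(t-k)\sum_{l=k}^{t-1}\|\psi_l\|^2.$$
Sum over $t$, and recall that $w_{t,k}=b_t\beta_1^{t-k}$. By (7), the coefficient of $\nu^2\|\psi_l\|^2$ is at most
$$\sum_{t=l+1}^T\Big(b+\frac1t\Big)\sum_{j\ge t-l}j\beta_1^j\le b\sum_{j\ge1}j^2\beta_1^j+\frac{\log T}{b^2}\le\frac{2+\log T}{b^2}.\qquad∎$$

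## Appendix C. Proof of Proposition 1

Let $F(0)=0$, $F'(x)=\frac12\max\{-1,\min\{x,1\}\}$, $D_1=\{F'\}$ and $x_1=2$. Let $g_t\in\{-1,1\}$ have conditional mean $F'(x_t)$. Definition 2 gives
$$\mathcal G(x)\ge\tfrac13\min\{|x|,1\}.$$
Since $\hat v_t=1$, the update is $x_{t+1}=x_t-\kappa\hat m_t$, where $\kappa=\gamma/(1+\epsilon)\le b=1-\beta_1$. Each step has length at most $\kappa$.

*Case $\kappa\le T^{-2/3}$.* The first $\lfloor T^{2/3}\rfloor$ iterates are at least $1$, which proves the claim.

*Case $\kappa>T^{-2/3}$.* Put $L=\lceil8/\kappa\rceil$, and consider a window $W=(s,s+L]$ with $s\ge L$. Define
$$\chi_t=\sin^2\frac{\pi(t-s-1)}{L-1}\quad(t\in W),\qquad \chi_t=0\quad(t\notin W).$$
The first differences of $\chi$ are $O(1/L)$ and its second differences are $O(1/L^2)$.

We have $bg_t=m_t-\beta_1m_{t-1}$ and $\kappa m_t=(1-\beta_1^t)(x_t-x_{t+1})$. Summing by parts twice gives
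$$\sum_t\chi_tg_t=\frac1\kappa\sum_{t\in W}(\omega_t-\omega_{t-1})x_t,\qquad \omega_t=(1-\beta_1^t)\Big(\chi_{t+1}+\frac{\chi_t-\chi_{t+1}}b\Big).$$
Since $bL\ge8$ and $b\beta_1^{t-1}\le1/t\le1/L$, we have $|\omega_t-\omega_{t-1}|\lesssim1/L$. Together with $|F'(x)|\le|x|$, this shows that $Y=\sum_t\chi_t\xi_t$ satisfies $|Y|\lesssim\sum_{t\in W}|x_t|$.

If some iterate in $W$ has $|x_t|\le1$, then all of them have $|x_t|\le10$. Otherwise $\sum_{t\in W}\mathcal G(x_t)\ge L/3$, while $|Y|\le2L$. In both situations,
$$|Y|\lesssim\sum_{t\in W}\mathcal G(x_t).$$

The conditional variance of $\xi_t$ is at least $3/4$, so $\mathbb EY^2\gtrsim L$. Azuma's inequality gives $\mathbb EY^4\lesssim L^2$. By Hölder's inequality, $\mathbb E|Y|\gtrsim\sqrt L$.

Since $L\lesssim T^{2/3}$, disjoint windows of this kind cover at least half of the horizon for large $T$. The expected average of $\mathcal G(x_t)$ is therefore at least of order $L^{-1/2}\gtrsim T^{-1/3}$. All constants in this proof are absolute. ∎

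## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.
- A. Barakat and P. Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
- E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. Preprint, 2026.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
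- C. Josz, L. Lai and X. Li. Proximal random reshuffling under local Lipschitz continuity. arXiv:2408.07182, 2024.
- D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *Math. Oper. Res.*, 2024.
- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.
- L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
- Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
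- E. Pauwels. Incremental without replacement sampling in nonconvex optimization. *J. Optim. Theory Appl.*, 2021.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- N. Xiao, X. Hu, X. Liu and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR*, 2024.
- Y.-F. Xie, Y.-J. Zhang, P. Zhao and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. *ICML*, 2026.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.
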